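# A Short Proof of the Announced Factor for Semantic-ID Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recommenders with Semantic IDs rank the leaves of a trie, and a serving budget limits how much of that trie a decoder can inspect. After one model call, BUDGET-SIDECAR (Chaudhari, 2026) states a factor within which its final list will match the true top-$K$ at every rank. The existing proof of this guarantee gives each unexplored prefix a plan, prices the plan against an adversary, and follows a pool of planned and speculative nodes from round to round.

We prove the full theorem, for the same algorithm and the same factor, from one inequality between a node and its children. The inequality holds for the cost of the cheapest plan, whichever plan that is. Hence, no plan has to be followed through a round, and no adversary is needed. The proof also shows that speculative nodes are needed only when the sole remaining option is to feed whole subtrees, a case that is settled by counting.

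## 1 Introduction

A Semantic ID (SID) names an item by a sequence of $L$ codes, so a model that predicts these codes defines a distribution on the leaves of a trie (Rajput et al., 2023). A tree-attention pass evaluates many prefixes in one call (Miao et al., 2024), and the probability of an unexplored prefix bounds all the items under it. Chaudhari (2026) builds the decoder SIDECAR on these facts. The main result of that paper, its Theorem 2, concerns a budget of $Y$ passes with $M$ nodes each. It says that a factor computed after the first pass holds at the end of the run, that a computable number of passes gives exactness, and that recomputing the factor never makes it worse.

The proof there follows the design of the algorithm. Every heavy prefix receives a *plan*, which descends some levels and then feeds entire subtrees. Proposition 3 of that paper bounds the cost of a plan over all completions of the unobserved model. Its Proposition 4 then studies a round in which different prefixes follow different plans. This requires tracking which planned nodes are available, how deep the remaining plans are, and how each prefix passes its allotment to its descendants. Does the guarantee depend on this bookkeeping?

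In this paper, we show that it does not. Let $C_m(v)$ be the cost of the cheapest plan of depth at most $m$ at a heavy node $v$. For $m\ge1$, we prove

$$C_m(v)\;\ge\;1+\sum_{u\text{ child of }v}C_{m-1}(u).$$

The inequality remains true when the cheapest plan is to feed the whole subtree of $v$ at once. Thus, feeding $v$ alone makes a full level of progress, even if its plan asked for much more. Feeding $M$ heavy prefixes lowers the total cost by $M$, and feeding all of them lowers $m$ by one. Either outcome pays for the round.

Section 2 fixes the setting, Section 3 states the inequality, and Section 4 derives the theorem. Appendix A contains the complete proof, which uses no outside result. Appendix B gives two further consequences.

## 2 The decoder and its frontier

This section recalls the setting of Chaudhari (2026). We first describe the part of the trie that costs tokens, and then the state of the decoder between passes.

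**Nodes and skeletons.** The items are the leaves of a trie of depth $L\ge2$, and $p(v)$ is the total probability of the items under the prefix $v$. A prefix with only one item under it has the probability of that item, so it never has to be evaluated. We therefore reserve the word *node* for a non-root prefix with at least two items under it, and $\mathrm{ch}(v)$ denotes the children of $v$ that are nodes. The *skeleton* of $v$ consists of $v$ and all nodes under it. Its size satisfies

$$\sigma(v)=1+\sum_{u\in\mathrm{ch}(v)}\sigma(u).\tag{1}$$

*Level* $j$ of $v$ is the set of nodes $j$ steps under $v$, and $c_j(v)$ is its size.

**Passes.** A pass *feeds* a batch of at most $M$ new nodes and reveals the probabilities of their children. The root counts as fed, and the parent of a batch member must be fed earlier or in the same batch. A draft determines the first pass, called round $0$. Our argument does not depend on how it does so.

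The *frontier* is the set of unfed nodes with a fed parent. Frontier nodes have disjoint, entirely unfed skeletons, and these skeletons cover all unfed nodes. An item is *scored* once all nodes on its path are fed, so an unscored item lies under a frontier node.

**The output list.** After round $r$, let $F_r$ be the frontier and $s_i(r)$ the $i$-th largest probability of a scored item. The scored set only grows, so $s_K(r)$ is non-decreasing in $r$. The decoder's list consists of the $K$ best scored items. Let $p^*_i$ be the $i$-th largest probability in the catalog. The list is *within a factor* $1+\delta$ if

$$s_i(r)\le p^*_i\le(1+\delta)\,s_i(r)\qquad\text{for all }i\le K.$$

It is *certified* if no frontier node has probability above $s_K(r)$.

## 3 The cost of a frontier

We now define the costs from which the announcement is computed, and state the inequality that they satisfy.

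**Plan costs.** Fix a threshold $t>0$. A node $v$ is *open* if $p(v)>t$, and *closed* otherwise. Its *count* is $k(v)=\lfloor p(v)/t\rfloor$ if it is open, and $k(v)=0$ if it is closed. For $\ell\ge0$, the cost of plan $\ell$ is

$$S_\ell(v)=\sum_{j=0}^{\ell-1}\min\bigl(c_j(v),k(v)\bigr)+\bigl(\text{sum of the $k(v)$ largest values of $\sigma$ on level $\ell$ of $v$}\bigr),\tag{2}$$

where the last term takes the whole level if it has fewer than $k(v)$ nodes. A closed node costs zero, and an open node has $S_0(v)=\sigma(v)$. Chaudhari (2026) allows only $\ell\le L-1-\mathrm{depth}(v)$. Since (2) is constant from that value of $\ell$ on, this restriction changes none of the minima below. We use (2) purely as a formula.

**The cheapest plan.** For a *cap* $m\ge0$ and a frontier $F$, put

$$C_m(v)=\min_{\ell\le m}S_\ell(v),\qquad \Phi_m(F)=\sum_{f\in F}C_m(f).$$

The quantity $\Phi_m$ is the $S^*_m(t)$ of Chaudhari (2026). It is non-increasing in $m$. It is also non-increasing in $t$, because the counts are. Moreover, $\Phi_0(F)=|P|$, where $P$ denotes the union of the skeletons of the open nodes of $F$. Write $m^-=\max(m-1,0)$.

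**Lemma 1 (splitting).** *For every node $v$ and every $m\ge0$,*

$$C_m(v)\;\ge\;\mathbf 1[v\text{ is open}]+\sum_{u\in\mathrm{ch}(v)}C_{m^-}(u).$$

For example, take the tree in Figure 3(a) of Chaudhari (2026). There, $v$ has count $2$, its three children have two, three and one children, and there are no deeper nodes. Then $C_1(v)=8$ and $C_2(v)=5$. If the first two children have count $1$ and the third is closed, the right side is $1+3+4$ for $m=1$ and $1+2+2$ for $m=2$. Thus, the lemma is tight in both cases.

## 4 Keeping the announcement under a budget

We first show that one round preserves the inequality behind the announcement. We then describe the algorithm and state the theorem.

**Caps that fit.** A cap $m\in\{0,\dots,L-2\}$ *fits* $y$ rounds at the frontier $F$ if

$$\Phi_m(F)\le(y-m)\,M.\tag{3}$$

Thus, some cap fits exactly when $R^*\le y$, where

$$R^*(F,t)=\min_{0\le m\le L-2}\bigl(\lceil\Phi_m(F)/M\rceil+m\bigr).$$

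**Proposition 1 (one round).** *Fix $t$, and let the cap $m$ fit $y\ge1$ rounds at $F$. Suppose that a batch satisfies one of the following:*

1. *$m\ge1$, and the batch contains $M$ open nodes of $F$ or all open nodes of $F$;*
2. *$m=0$, and the batch contains all but at most $(y-1)M$ nodes of $P$.*

*Then some cap fits $y-1$ rounds at the new frontier.*

The batch is otherwise arbitrary. In particular, the first condition mentions neither plans nor nodes beyond the frontier.

**The announced factor.** After round $r$, there are $y=Y-1-r$ rounds left. Call $\delta\ge0$ *feasible* if some cap fits these rounds at $F_r$ with $t=(1+\delta)s_K(r)$. Large values of $\delta$ are feasible, and increasing $\delta$ preserves feasibility. Given a target $\delta_{\mathrm{tar}}\ge0$, which is zero by default, define

$$\delta^*_r=\inf\{\delta:\delta\text{ is feasible after round }r\},\qquad \Delta_r=\max(\delta^*_r,\delta_{\mathrm{tar}}).$$

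The decoder announces the factor $1+\Delta_0$ and the number $Y_{\min}=1+R^*(F_0,s_K(0))$.

**The planned run.** BUDGET-SIDECAR (Algorithm 2 of Chaudhari, 2026) stops after round $r$ if $y=0$ or if no frontier node exceeds $(1+\delta_{\mathrm{tar}})s_K(r)$. Otherwise, it sets $t=(1+\delta)s_K(r)$, where $\delta=\Delta_r$ if this value is feasible and $\delta$ is just above $\Delta_r$ if it is not. The second choice is unambiguous, because the finitely many counts are constant for $\delta$ in a small interval $(\Delta_r,\Delta_r+\varepsilon)$. It then builds a batch in three steps.

1. Choose plans $\ell_f$ for the open frontier nodes so as to minimize $S+mM$, where $S=\sum_fS_{\ell_f}(f)$ and $m=\max_f\ell_f$ (zero if no frontier node is open). The *pool* is the set of nodes that these plans may feed. Its *available* members are the open frontier nodes and the skeletons of those with plan $0$.
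2. Take the heaviest frontier nodes above $(1+\delta_{\mathrm{tar}})s_K(r)$, up to $M$ of them.
3. Add available pool nodes, parents first, until the batch has $x=S-(y-1-m)M$ pool nodes or none is left, evicting only nodes outside the pool. Use any spare slots for more available pool nodes.

**Theorem 1 (announced factor; Chaudhari, 2026, Theorem 2).** *For every trie, model, draft, budget $(M,Y)$ and target, the planned run has the following properties.*

*(i) Its output is within a factor $1+\Delta_0$.*

*(ii) If $\delta_{\mathrm{tar}}=0$ and $Y\ge Y_{\min}$, its output is certified and equals the true top-$K$.*

*(iii) $\Delta_{r+1}\le\Delta_r$ whenever round $r+1$ is run.*

Part (iii) is Proposition 1 applied to the batch above. The other parts follow because, when no rounds are left, a cap can fit only if no frontier node is open.

**Remark 1 (Strength of the statement).** With the default target, $\Delta_r=\delta^*_r$, and Theorem 1 is the original theorem. With a positive target, (i) is the guarantee in Remark 2 of that paper. Its Appendix C notes that $\delta^*_r$ may be an unattained infimum, and our proof covers this case without any loss in the factor. Part (ii) can also be read as saying that a run with a larger budget still stops within $Y_{\min}$ passes. Proposition 2 in Appendix B proves this as well.

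**Remark 2 (What the proof uses).** For $m\ge1$, we use only that step 2 takes the heaviest nodes and that step 3 does not evict open ones. The number $x$ enters only for $m=0$, when the pool is simply $P$. Consequently, a decoder with no plans and no re-planning meets the same announcement (Proposition 3 in Appendix B).

## 5 Related work

The theorem, the algorithm and the cost (2) are due to Chaudhari (2026), whose proof is the only earlier one that we know. Our contribution is the shorter route to the theorem.

**The earlier proof.** We retain three of its ingredients: the final comparison of ranks, the idea of maintaining the round bound as an invariant, and the observation that the counts and level selections of the children fit within those of their parent. The last two appear in the proof of its Proposition 4(ii), for a given assignment of plans. In that proof, a round that falls short of $x$ makes progress because it has fed every available pool node, including the speculative ones. In contrast, we minimize over plans before analyzing the round, and Lemma 1 shows that the open frontier nodes suffice. This removes the adversary, the inheritance of plans and allotments, and the analysis of a pool with mixed plans.

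**Greedy scheduling.** The principle that a round either uses all its slots or reduces the remaining depth goes back to Graham (1966) and Brent (1974). Karp and Zhang (1993) study bounds of this work-plus-depth form for parallel branch-and-bound. Our $\Phi_m$ is a potential in the sense of Tarjan (1985).

**Certificates for top-$K$ search.** Comparing the $K$-th best known score with a bound on all unseen scores is the stopping rule of Fagin et al. (2003), who also treat approximate early stopping. Huang et al. (2017) and Meister et al. (2020) use monotone prefix scores for stopping in sequence decoding. Zhao et al. (2026) give such a certificate for generative recommendation and show that its observed gap does not increase. The factor studied here is instead fixed before the remaining passes are run.

## Impact Statement

This paper simplifies the analysis of an existing decoder. It reports no experiments and leaves the recommendation model unchanged. A shorter proof should make the guarantee easier to verify for a particular implementation.

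## A Assumptions and proofs

**Assumptions.** The following are all among the assumptions of Chaudhari (2026).

- **A1.** The trie has depth $L$, and the probability of a prefix is the sum of those of its children.
- **A2.** Feeding a node reveals the exact probabilities of its children.
- **A3.** The first pass scores at least $K$ items, and $s_K(0)>0$.
- **A4.** Item probabilities have no ties. We use this only to make the top-$K$ unique.

**Proof of Lemma 1.** If $v$ is closed, so are its children, and both sides are zero. Let $v$ be open. Since $\ell\le m$ implies $\ell^-\le m^-$, it suffices to prove, for every $\ell$,

$$S_\ell(v)\ge1+\sum_{u\in\mathrm{ch}(v)}S_{\ell^-}(u).$$

For $\ell=0$, this follows from (1), as $S_0(v)=\sigma(v)$ and $S_0(u)\le\sigma(u)$.

For $\ell\ge1$, give each node on level $\ell$ of $v$ the weight $\sigma$, and each node on an earlier level the weight $1$. By (2), $S_\ell(v)$ is the largest weight of a set with at most $k(v)$ nodes on each of the levels $0,\dots,\ell$. With the same weights, $S_{\ell-1}(u)$ is the largest weight of such a set in the skeleton of the child $u$, with at most $k(u)$ nodes per level. Take an optimal set for every child, form their disjoint union, and add $v$. The integer $\sum_uk(u)$ is at most $\sum_up(u)/t\le p(v)/t$, and hence at most $k(v)$. Also $k(v)\ge1$. Thus, the resulting set is allowed for $v$, and its weight is $1+\sum_uS_{\ell-1}(u)$. ∎

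**Proof of Proposition 1.** Let $F'$ be the new frontier.

*Case $m\ge1$.* Feed the batch one node at a time, starting with its open nodes of $F$ and continuing parents first. Each step replaces a frontier node by its children. Since $C_n\le C_{n^-}$ for every $n$, Lemma 1 shows that a step never increases any $\Phi_n$, and that it lowers $\Phi_n$ by at least one if the node is open.

(a) If the batch contains $M$ open nodes of $F$, then

$$\Phi_m(F')\le\Phi_m(F)-M\le(y-1-m)M.$$

Hence, the cap $m$ fits $y-1$ rounds.

(b) If it contains all open nodes of $F$, let $G$ be the frontier just after these are fed. It consists of their children and of closed nodes, which cost zero. Summing Lemma 1 over the open nodes of $F$ gives $\Phi_{m-1}(G)\le\Phi_m(F)$. Therefore,

$$\Phi_{m-1}(F')\le\Phi_{m-1}(G)\le(y-m)M.$$

Hence, the cap $m-1$ fits $y-1$ rounds.

*Case $m=0$.* An open node of $F'$ lies in the skeleton of a node of $F$, which is at least as heavy and therefore open. Thus, the skeletons of the open nodes of $F'$ are disjoint sets of unfed nodes of $P$. It follows that $\Phi_0(F')\le(y-1)M$, so the cap $0$ fits $y-1$ rounds. ∎

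**Proof of Theorem 1.** We begin with the last part.

(iii) Let $\delta$ be the feasible value used to build the batch of round $r+1$, and let $S$ and $m$ belong to the chosen plans. The minimum of $S+mM$ over all plans equals $\min_n(\Phi_n(F_r)+nM)$, which is at most $yM$ by feasibility. Since $\Phi_m(F_r)\le S$, the cap $m$ fits $y$ rounds. We check the condition of Proposition 1.

- If $m\ge1$, note that $\delta\ge\delta_{\mathrm{tar}}$, so step 2 takes the open frontier nodes before any others. It therefore takes $M$ of them or all of them, and step 3 evicts none.
- If $m=0$, the pool is $P$, all of it is available, and $x=|P|-(y-1)M\le\min(M,|P|)$. Hence, step 3 leaves out at most $(y-1)M$ nodes of $P$.

Thus, some cap fits $y-1$ rounds at $F_{r+1}$ with the threshold $(1+\delta)s_K(r)$. It still fits with the threshold $(1+\delta)s_K(r+1)$, which is at least as large. Hence, $\delta^*_{r+1}\le\delta$. Either $\delta=\Delta_r$, or $\delta$ can be taken arbitrarily close to $\Delta_r$ without changing the batch. In both cases $\delta^*_{r+1}\le\Delta_r$, and so $\Delta_{r+1}\le\Delta_r$.

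(i) Let $r$ be the last round that is run.

(a) *No node of $F_r$ exceeds $(1+\Delta_r)s_K(r)$.* If the run stops early, this holds because $\delta_{\mathrm{tar}}\le\Delta_r$. Otherwise $y=0$, and (3) forces $m=0$ and $\Phi_0=0$. Hence, no frontier node exceeds $(1+\delta)s_K(r)$ for any feasible $\delta$. Every $\delta>\Delta_r$ is feasible, which gives the claim.

(b) *The ranks.* Fix $i\le K$. Clearly $s_i(r)\le p^*_i$, with equality if the $i$ best items of the catalog are all scored. Otherwise, one of them lies under some $f\in F_r$, and (a) and (iii) give

$$p^*_i\le p(f)\le(1+\Delta_r)\,s_K(r)\le(1+\Delta_0)\,s_i(r).$$

(ii) The condition $Y\ge Y_{\min}$ says that $\delta=0$ is feasible after round $0$. Hence, $\Delta_0=0$, and $\Delta_r=0$ by (iii). Step (a) is then the certificate, and step (b) gives $s_i(r)=p^*_i$ for all $i\le K$. ∎

## B Further guarantees

This appendix applies Proposition 1 twice more. Neither result is needed for Theorem 1.

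**Budgets above $Y_{\min}$.** Spare passes do not delay the certificate.

**Proposition 2 (stopping time).** *If $\delta_{\mathrm{tar}}=0$ and $Y\ge Y_{\min}$, the planned run stops with a certified list within $Y_{\min}$ passes.*

*Proof.* Let $\rho_r=R^*(F_r,s_K(r))$, which is zero exactly when the list is certified. Suppose that $1\le\rho_r\le Y-1-r$. Then the run uses $\delta=0$, and its plans satisfy $S+mM\le\rho_rM$, so the cap $m$ fits $\rho_r$ rounds. If $m\ge1$, the batch satisfies the first condition of Proposition 1, as before. If $m=0$, step 2 takes only nodes of $P$, and step 3 fills the batch to $\min(M,|P|)$ such nodes. At most $(\rho_r-1)M$ nodes of $P$ are then left out.

Proposition 1 with $y=\rho_r$, together with the monotonicity in $t$, gives $\rho_{r+1}\le\rho_r-1$. Since $\rho_0=Y_{\min}-1\le Y-1$, the claim follows by induction. ∎

**A decoder without plans.** Once the factor is announced, the costs (2) need not be evaluated again.

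**Proposition 3 (two rules suffice).** *Let $\delta$ be feasible after round $0$, and keep $t=(1+\delta)s_K(0)$ fixed. With $y\ge1$ rounds left, choose the batch as follows.*

- *If $|P|\le yM$, feed $\min(M,|P|)$ nodes of $P$, parents first.*
- *Otherwise, feed $M$ open frontier nodes, or all of them if there are fewer.*

*After at most $Y$ passes, the list is within a factor $1+\delta$.*

*Proof.* We show by induction that some cap always fits the remaining rounds. This holds after round $0$ by feasibility. Under the first rule, the cap $0$ fits, and the second condition of Proposition 1 holds. Under the second rule, the cap $0$ does not fit, so a positive cap does, and the first condition holds.

When $y=0$, no frontier node exceeds $t\le(1+\delta)s_K(Y-1)$. The comparison of ranks in the proof of Theorem 1(i), with $\delta$ in place of $\Delta_r$ and $\Delta_0$, completes the argument. ∎
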